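# On Smoothness and Error Bounds of Quasiconvex Complementarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A complementarity function cannot be both differentiable and convex, but it can be differentiable and quasiconvex. We study the cost of this combination for continuous complementarity functions with quasiconvex components over a finite-dimensional proper cone. If such a function is $k$ times differentiable, then all its derivatives up to order $k$ vanish on the whole complementarity set. If it has Hölder smoothness $s$, then the exponent of its error bound near the origin is at most $1/s$, and this value can be attained if and only if the cone is polyhedral. For nonpolyhedral semialgebraic cones, the exponent is at most $1/(2s)$. On every nonpolyhedral symmetric cone, this smaller value is attained by a homogeneous function with two components.

**Keywords** Complementarity function · Quasiconvexity · Error bound · Homogeneous function · Polyhedral cone

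**Mathematics Subject Classification** 90C33 · 26B25

## 1 Introduction

Complementarity functions, which go back to Mangasarian [1], turn a complementarity problem into a system of equations. Many have been constructed, both for the nonlinear complementarity problem (NCP functions) and for problems over cones (see [2,3]). A basic requirement is that they bound the distance to the complementarity set. For the Fischer–Burmeister function [4], such a bound was proved by Tseng [5] and extended to symmetric cones in [6].

Miri and Effati [7] proved that no NCP function is pseudoconvex, so that none is both convex and differentiable. Huang, Chen and Martínez-Legaz [8] extended the latter statement to closed convex cones. Quasiconvexity, which is also studied in [7], escapes these results: the cube of the Fischer–Burmeister function is quasiconvex and twice continuously differentiable. We therefore ask how well a smooth quasiconvex complementarity function can measure the distance to complementarity. To our knowledge, this question has not been considered.

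We work over a finite-dimensional proper cone, with continuous functions that have any finite number of quasiconvex components. We first prove that, if such a function is $k$ times differentiable, then its derivatives up to order $k$ vanish at every complementary pair. We then consider functions of Hölder smoothness $s$. Without quasiconvexity, the best exponent of an error bound near the origin is $1/s$ for every cone. With quasiconvexity, this exponent remains available exactly for polyhedral cones. For nonpolyhedral semialgebraic cones at least half of it is lost, and for nonpolyhedral symmetric cones exactly half. The obstruction is a pigeonhole argument, which is needed because sums of quasiconvex components need not be quasiconvex.

Section 2 fixes the notation, and Sect. 3 proves the vanishing of the derivatives. Section 4 treats curved cones, and Sect. 5 treats arbitrary nonpolyhedral cones. In Sect. 6, we construct functions with the best exponents. Section 7 contains the conclusions.

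## 2 Preliminaries

Throughout, $E$ is a Euclidean space of dimension $n\geqslant1$, and $K\subset E$ is a proper cone, that is, a closed, convex, pointed cone with nonempty interior. Its dual cone is $K^*$. We put

$$\mathcal C:=K\times K^*,\qquad \mathcal M:=\{(x,y)\in\mathcal C:\langle x,y\rangle=0\},\qquad d(z):=\operatorname{dist}(z,\mathcal M).$$

The points of $\mathcal C$ are called feasible. Euclidean norms are denoted by $|\cdot|$, and the maximum norm of $\mathbb R^m$ by $\|\cdot\|$.

**Definition 2.1** A *complementarity function* for $K$ is a continuous map $\Phi:E\times E\to\mathbb R^m$ whose zero set is $\mathcal M$. It is *quasiconvex* iff each of its components $\varphi$ satisfies

$$\varphi((1-\theta)z+\theta z')\leqslant\max\{\varphi(z),\varphi(z')\}\qquad(z,z'\in E\times E,\ \theta\in[0,1]).$$

Continuous NCP functions correspond to $K=\mathbb R_+$ and $m=1$. A convex example is $\varphi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b$.

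**Definition 2.2** Let $s=k+\alpha$, where $k\geqslant0$ is an integer and $0<\alpha\leqslant1$. A map is *of class $\mathcal H^s$* iff it is $k$ times continuously differentiable and its derivatives of order $k$ are locally Hölder continuous with exponent $\alpha$.

Thus $\mathcal H^1$ means locally Lipschitz, and $\mathcal H^2$ means differentiable with a locally Lipschitz derivative.

**Definition 2.3** A complementarity function has an *error bound with exponent* $\gamma>0$ iff $d(z)\leqslant\kappa\|\Phi(z)\|^\gamma$ for some $\kappa>0$ and all $z$ near the origin. If this is required only for feasible $z$, we speak of a *feasible error bound*.

**Remark 2.1** Suppose that $\Phi$ is convex with respect to a closed, convex, pointed cone in $\mathbb R^m$, for instance in the semidefinite order. The dual of that cone contains a basis of $\mathbb R^m$, and the corresponding coordinates of $\Phi$ are convex. Hence our negative results apply to $\Phi$, with $s=1$.

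**Remark 2.2** Let $\Pi_K$ be the projection onto $K$, and let $R(x,y)=x-\Pi_K(x-y)$ be the natural residual. By Moreau's decomposition, $(x',y'):=(x-R,y-R)$ belongs to $\mathcal M$. Since $R$ is Lipschitz and vanishes on $\mathcal M$, we have $|R|/3\leqslant d\leqslant\sqrt2\,|R|$. For feasible $(x,y)$, moreover, $|R|^2=\langle x-x',y-y'\rangle\leqslant\langle x,y\rangle$. Therefore,

$$d(x,y)^2\leqslant2\langle x,y\rangle\qquad\text{on }\mathcal C.\tag{1}$$

Moreau's decomposition also shows that $w\mapsto(\Pi_K(w),\Pi_K(w)-w)$ is a homeomorphism of $E$ onto $\mathcal M$.

When $n\geqslant2$, we shall use orthonormal coordinates whose first basis vector lies in the interior of $K^*$. Then $K=\{r(1,b):r\geqslant0,\ b\in B\}$ for a convex body $B\subset\mathbb R^{n-1}$. Put

$$h(\eta):=\max_{b\in B}\langle b,\eta\rangle,\qquad X(b):=(1,b),\qquad Y(\eta):=(h(\eta),-\eta).$$

We have $K^*=\{(\tau,-\eta):\tau\geqslant h(\eta)\}$. The pairs in $\mathcal M$ with $x\neq0$ are exactly

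$$(rX(b),Y(\eta)),\qquad r>0,\quad b\in\partial h(\eta).\tag{2}$$

**Lemma 2.1** *Let $K$ be nonpolyhedral, and let $h$ be differentiable at each point of a dense set $D$. Then $\nabla h(D)$ is infinite.*

*Proof* For $\eta\in D$, we have $\nabla h(\eta)\in B$ and $h(\eta)=\langle\nabla h(\eta),\eta\rangle$. If $\nabla h(D)$ were finite, then $h$ would agree on $D$, and hence everywhere, with the support function of the polytope $\operatorname{conv}\nabla h(D)$. So $B$ would be this polytope. □

## 3 Flatness of Differentiable Quasiconvex Complementarity Functions

The gradient of a differentiable NCP function vanishes at the origin [7, Lemma 3.1]. In this section, we show that quasiconvexity carries this degeneracy to all orders and to all complementary pairs. We begin with a lemma whose first step is taken from the proof of [7, Theorem 5.1].

**Lemma 3.1** *Let $\varphi$ be a component of a quasiconvex complementarity function. Then $\varphi\leqslant0$ on $\mathcal C$, and*

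$$\varphi(z+w)\leqslant\max\{\varphi(w),0\}\qquad(z\in\mathcal C,\ w\in E\times E).\tag{3}$$

*Proof* A feasible pair $(x,y)$ is the midpoint of $(2x,0)\in\mathcal M$ and $(0,2y)\in\mathcal M$, so $\varphi(x,y)\leqslant0$. For $0<t<1$, the point $z+(1-t)w$ is a convex combination of $z/t\in\mathcal C$ and $w$. Hence $\varphi(z+(1-t)w)\leqslant\max\{\varphi(w),0\}$. Letting $t\to0$ gives (3). □

**Theorem 3.1** *Let $\Phi$ be a quasiconvex complementarity function that is $k$ times differentiable at the origin and at $\bar z\in\mathcal M$. Then all its derivatives of order at most $k$ vanish at $\bar z$.*

*Proof* Suppose that a component $\varphi$ has a nonzero Taylor polynomial of order $k$ at $\bar z$. Let $P$ be its nonzero homogeneous part of lowest degree $j$, where $1\leqslant j\leqslant k$. Then

$$P(w)=\lim_{t\downarrow0}t^{-j}\varphi(\bar z+tw),\tag{4}$$

so $P$ is quasiconvex. If $j$ is even, this gives

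$$0=P(0)\leqslant\max\{P(w),P(-w)\}=P(w)\quad\text{for all }w.\tag{5}$$

First let $\bar z=0$. By (4) and Lemma 3.1, $P=0$ on $\mathcal M$ and $P\leqslant0$ on $\mathcal C$. If $j$ is even, then (5) shows that $P$ vanishes on $\mathcal C$, which has nonempty interior. If $j$ is odd, then the zero set of $P$ is the intersection of the convex cone $\{P\leqslant0\}$ with its negative. It is therefore a linear subspace, and it contains $\mathcal M$, which spans $E\times E$. In both cases $P=0$, a contradiction. Thus $\varphi(w)=o(|w|^k)$ as $w\to0$.

Now let $\bar z\in\mathcal M$ be arbitrary. The last estimate, together with (3) and (4), gives $P\leqslant0$ everywhere. This forces $P=0$, directly if $j$ is odd, and by (5) if $j$ is even. □

The two properties of quasiconvex forms used here are elementary cases of the results in [9].

**Corollary 3.1** *Let $\Phi$ be a differentiable quasiconvex complementarity function, and let $F:E\to E$ be differentiable. Then the Jacobian of $x\mapsto\Phi(x,F(x))$ is zero at every solution of $\Phi(x,F(x))=0$.*

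*Proof* Apply Theorem 3.1 with $k=1$, and the chain rule. □

**Corollary 3.2** *Let $\Phi$ be a quasiconvex complementarity function of class $\mathcal H^s$. Then $\|\Phi\|\leqslant c\,d^s$ on each bounded set, for a suitable $c$. Every feasible error bound for $\Phi$ has exponent $\gamma\leqslant1/s$. If $\Phi$ is infinitely differentiable, then it has no feasible error bound with any exponent.*

*Proof* Expand $\Phi$ at a point of $\mathcal M$ nearest to $z$. The Taylor polynomial vanishes by Theorem 3.1, and the remainder is $O(d(z)^s)$. For $z_0\in\mathcal C\setminus\mathcal M$, a feasible error bound now gives $t\,d(z_0)=O(t^{s\gamma})$ as $t\downarrow0$. Hence $s\gamma\leqslant1$. The last assertion follows by letting $s\to\infty$. □

**Example 3.1** Mangasarian's NCP function $(a-b)^2-a|a|-b|b|$ is continuously differentiable, and its gradient at $(0,1)$ is $(-2,0)$. So quasiconvexity cannot be dropped from Theorem 3.1. Differentiability at the origin cannot be dropped either, since $\nabla\varphi_{FB}(0,1)=(-1,0)$.

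## 4 Error Bounds on Curved Cones

In this section, we show that curvature of $K$ halves the bound of Corollary 3.2. The arguments use only an estimate of the form

$$c_1d(z)^p\leqslant\|\Phi(z)\|\leqslant c_2d(z)^s,\qquad c_1,c_2,p,s>0.\tag{6}$$

By Corollary 3.2, a quasiconvex complementarity function of class $\mathcal H^s$ with a feasible error bound satisfies (6), with $p=1/\gamma$, at all feasible points near the origin.

**Definition 4.1** A pair $\bar z\in\mathcal M$ is *curved* iff $\mathcal M$ is a $C^2$ submanifold near $\bar z$ and has a tangent vector $(u,v)$ at $\bar z$ such that $(0,v)$ is not tangent.

We need two lemmas. The first finds, among any $m+1$ feasible points, two that are joined by a segment staying away from $\mathcal M$. The second produces $m+1$ feasible points for which every such segment comes close to $\mathcal M$.

**Lemma 4.1** *Let $\Phi:E\times E\to\mathbb R^m$ be a quasiconvex complementarity function satisfying (6) on a convex set $U\subset\mathcal C$. For any $z_0,\dots,z_m\in U$, there are $i<j$ such that*

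$$c_1\min\{d(z_i),d(z_j)\}^p\leqslant c_2d(z)^s\quad\text{for all }z\in[z_i,z_j].$$

*Proof* By Lemma 3.1, for each $l$ some component of $\Phi(z_l)$ equals $-\|\Phi(z_l)\|$. The same component $\varphi$ serves for two indices $i<j$. On $[z_i,z_j]$, quasiconvexity gives $\varphi\leqslant-c_1\min\{d(z_i),d(z_j)\}^p$. It remains to apply the upper bound in (6). □

**Lemma 4.2** *Suppose that $(x(t),y(t))\in\mathcal M$ for small $t\geqslant0$, and that*

$$(x(t),y(t))=(\bar x,\bar y)+t(u,v)+o(t).\tag{7}$$

*Given $0<r_0<\dots<r_m$, there is $T>0$ such that every segment joining two of the feasible points*

$$z_l(\varepsilon):=\big(r_l\,x(lT\varepsilon),\ y((lT+1)\varepsilon)\big),\qquad l=0,\dots,m,\tag{8}$$

*contains a point $z$ with $d(z)=o(\varepsilon)$ as $\varepsilon\downarrow0$. If the remainder in (7) is $O(t^2)$, then $d(z)=O(\varepsilon^2)$.*

*Proof* Choose $T$ so that $T\big(r_j/(r_i+r_j)-\tfrac12\big)>1$ whenever $i<j$. Fix $i<j$, and for $\theta\in[0,1]$ put

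$$r=(1-\theta)r_i+\theta r_j,\qquad \lambda=\frac{(1-\theta)r_i\,i+\theta r_j\,j}{r}\,T,\qquad \mu=1+\big((1-\theta)i+\theta j\big)T.$$

By (7),

$$(1-\theta)z_i(\varepsilon)+\theta z_j(\varepsilon)=\big(r\,x(\lambda\varepsilon),\,y(\mu\varepsilon)\big)+o(\varepsilon),\tag{9}$$

with remainder $O(\varepsilon^2)$ under the stronger hypothesis. The difference

$$\lambda-\mu=(j-i)T\left(\frac{\theta r_j}{r}-\theta\right)-1$$

is negative at $\theta=0$ and positive at $\theta=1/2$. So it vanishes at some $\theta$ that does not depend on $\varepsilon$. For this $\theta$, the pair on the right side of (9) belongs to $\mathcal M$. □

**Theorem 4.1** *If a quasiconvex complementarity function satisfies (6) at all feasible points near a curved pair, then $p\geqslant2s$.*

*Proof* Let $\bar z=(\bar x,\bar y)$ and $(u,v)$ be as in Definition 4.1. Take a $C^2$ curve in $\mathcal M$ satisfying (7); its remainder is $O(t^2)$.

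Since $(0,v)$ is not tangent, there is a $C^1$ function $g$ near $\bar z$ that vanishes on $\mathcal M$ and satisfies $g'(\bar z)(0,v)\neq0$. Near $\bar z$, the function $|g|$ is at most a constant multiple of $d$. Hence there are $c>0$ and an open ball $V$ about $\bar z$ such that

$$d\big(z+\varepsilon(0,v)\big)\geqslant2c\varepsilon$$

for all $z\in\mathcal M\cap V$ and all small $\varepsilon>0$. We may assume that (6) holds on $\mathcal C\cap V$.

Choose $r_0<\dots<r_m$ so close to $1$ that $(r_l\bar x,\bar y)\in V$ for every $l$. The points (8) satisfy

$$z_l(\varepsilon)=\big(r_lx(lT\varepsilon),y(lT\varepsilon)\big)+\varepsilon(0,v)+O(\varepsilon^2).$$

For small $\varepsilon$, the first term lies in $\mathcal M\cap V$, and so $d(z_l(\varepsilon))\geqslant c\varepsilon$. Lemmas 4.1 and 4.2 now give $\varepsilon^p=O(\varepsilon^{2s})$. Therefore $p\geqslant2s$. □

**Corollary 4.1** *Let $K$ be semialgebraic and nonpolyhedral. Every feasible error bound for a quasiconvex complementarity function of class $\mathcal H^s$ has exponent $\gamma\leqslant1/(2s)$.*

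*Proof* The function $h$ is semialgebraic. By cell decomposition [10], it is $C^3$ on a dense open set with finitely many connected components. Lemma 2.1 then yields a point $\eta_0$ of this set and a vector $\xi$ with $\nabla^2h(\eta_0)\xi\neq0$.

Fix $r>0$. By (2), near $(rX(\nabla h(\eta_0)),Y(\eta_0))$ the set $\mathcal M$ is the graph of a $C^2$ map of the coordinates $(r,\eta)$. A tangent vector is thus determined by its variations of $r$ and $\eta$. The tangent vector $(u,v)$ with variations $(0,\xi)$ has $u=(0,r\nabla^2h(\eta_0)\xi)\neq0$. The vector $(0,v)$ has the same variations, so it is not tangent, and the pair is curved.

Since $\mathcal M$ is a cone, there are curved pairs arbitrarily near the origin. The result follows from Corollary 3.2 and Theorem 4.1. □

The same proof applies to cones definable in an o-minimal structure [10]. It therefore covers the exponential cone, the power cones and the nonpolyhedral $p$-order cones.

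The next consequence needs no differentiability at the origin.

**Corollary 4.2** *If a quasiconvex complementarity function is continuously differentiable near a curved pair $\bar z$, then $\operatorname{rank}\Phi'(\bar z)<n$.*

*Proof* By Remark 2.2, the tangent space of $\mathcal M$ at $\bar z$ has dimension $n$. It is contained in $\ker\Phi'(\bar z)$, so the rank is at most $n$. If the rank were $n$, then $\Phi'$ would be uniformly injective on the normal spaces of $\mathcal M$ near $\bar z$. Expanding $\Phi$ at nearest points of $\mathcal M$ would give (6) with $p=s=1$, contrary to Theorem 4.1. □

**Example 4.1** For the second-order cone with $n\geqslant3$, we have $h(\eta)=|\eta|$. The proof of Corollary 4.1 shows that every complementary pair with $x\neq0$ and $y\neq0$ is curved.

For the positive semidefinite cone, let $(x,y)\in\mathcal M$ with $x\neq0$, $y\neq0$ and $x+y$ positive definite. The projection $\Pi_K$ is smooth near the nonsingular matrix $x-y$, so $\mathcal M$ is a smooth manifold near $(x,y)$. Its tangent vectors satisfy $uy+xv=0$. Let $a$ and $b$ be eigenvectors of $x$ and $y$, respectively, with positive eigenvalues, and put $A=ab^T-ba^T$. Conjugation by $e^{tA}$ gives a tangent vector with $v=Ay-yA$. Since $xv=xAy\neq0$, the pair is curved.

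Consider a differentiable complementarity problem over either cone, with a solution at such a pair. By Corollary 4.2, every quasiconvex $\Phi$ with $m=n$ that is $C^1$ near the pair gives a singular Newton matrix at that solution.

## 5 Growth on Arbitrary Nonpolyhedral Cones

A nonpolyhedral cone may have no curved pair, as happens for some cones over polygons with infinitely many sides. In this section, we exclude the exponent $1/s$ without any regularity assumption on $K$.

We use Alexandrov's theorem in the form due to Mignot [11] (see also [12, Chap. 13]). For almost every $\eta_0$, the convex function $h$ is differentiable at $\eta_0$, and there is a matrix $H$ such that

$$b=\nabla h(\eta_0)+H(\eta-\eta_0)+o(|\eta-\eta_0|)\quad\text{uniformly for }b\in\partial h(\eta).\tag{10}$$

We call such a point $\eta_0$ *regular*. Put $\beta:=1+\max_{b\in B}|b|$, and let $|H|$ denote the operator norm.

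**Lemma 5.1** *Let $\eta_0$ be regular and $r>0$. Let $z_\varepsilon=(rX(b_\varepsilon),Y(\eta_0+\varepsilon\xi))$, where $b_\varepsilon=\nabla h(\eta_0)+\varepsilon a+o(\varepsilon)$. Then*

$$\liminf_{\varepsilon\downarrow0}\frac{d(z_\varepsilon)}{\varepsilon}\geqslant\frac{|a-H\xi|}{\beta/r+|H|}.$$

*Proof* Write $d=d(z_\varepsilon)$, and note that $d=O(\varepsilon)$. For small $\varepsilon$, a nearest point of $\mathcal M$ has the form $(r'X(b'),Y(\eta'))$ with $b'\in\partial h(\eta')$. Comparing coordinates gives $|\eta'-\eta_0-\varepsilon\xi|\leqslant d$ and

$$r|b'-b_\varepsilon|\leqslant|r'b'-rb_\varepsilon|+|r-r'|\,|b'|\leqslant\beta d.$$

Applying (10) to $b'$ and $\eta'$, we obtain $\varepsilon|a-H\xi|\leqslant(\beta/r+|H|)\,d+o(\varepsilon)$. □

**Theorem 5.1** *If a quasiconvex complementarity function satisfies (6) with $p=s$ at all feasible points near the origin, then $K$ is polyhedral.*

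*Proof* Suppose that $K$ is not polyhedral. Replacing $\Phi(z)$ by $\Phi(tz)$ for a small $t>0$, we may assume that (6) holds on any prescribed bounded part of $\mathcal C$. We distinguish two cases.

*Case 1: $H\neq0$ at some regular point $\eta_0$.* Choose $\xi$ with $H\xi\neq0$, and choose $b(t)\in\partial h(\eta_0+t\xi)$. By (10), the pairs $(X(b(t)),Y(\eta_0+t\xi))\in\mathcal M$ satisfy (7). Form the points (8) with $r_l=l+1$. Since

$$lTH\xi-H\big((lT+1)\xi\big)=-H\xi\neq0,$$

Lemma 5.1 gives $d(z_l(\varepsilon))\geqslant c\varepsilon$ for some $c>0$ and all small $\varepsilon$. Lemmas 4.1 and 4.2 then give $\varepsilon=o(\varepsilon)$, which is absurd.

*Case 2: $H=0$ at every regular point.* By Lemma 2.1 and the homogeneity of $h$, there are regular unit vectors $\eta_k$ whose gradients $b_k=\nabla h(\eta_k)$ are distinct. Passing to a subsequence, we may assume that $\eta_k$ converges, that $b_k\to b_\infty$ with $b_k\neq b_\infty$, and that

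$$\frac{b_k-b_\infty}{|b_k-b_\infty|}\to a,\qquad\frac{|b_{k+1}-b_\infty|}{|b_k-b_\infty|}\to0.$$

Then the unit vectors $a_{kl}:=(b_k-b_l)/|b_k-b_l|$ tend to $a$ as $k\to\infty$, uniformly in $l>k$.

Fix $\delta>0$. Select $m+2$ consecutive terms, relabeled $-1,0,\dots,m$, such that

$$|a_{kl}-a|\leqslant\delta,\qquad|\eta_k-\eta_l|\leqslant\delta\qquad(-1\leqslant k<l\leqslant m).$$

For small $\varepsilon>0$, define

$$z_l:=\big(X(b_l+\varepsilon a_{l-1,l}),\,Y(\eta_l)\big),\qquad l=0,\dots,m.$$

These points are feasible, because $b_l+\varepsilon a_{l-1,l}\in[b_l,b_{l-1}]$. They lie in a ball that does not depend on $\delta$, so $c_1$ and $c_2$ can be fixed independently of $\delta$. By Lemma 5.1,

$$d(z_l)\geqslant\varepsilon/\beta-o(\varepsilon).\tag{11}$$

Let $0\leqslant i<j\leqslant m$ and $\theta=\varepsilon/|b_i-b_j|$. Write $z=(1-\theta)z_i+\theta z_j=(X(b),(\tau,-\eta))$. Then

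$$b=b_i+\varepsilon(a_{i-1,i}-a_{ij})+O(\varepsilon^2),$$

and so $|b-b_i|\leqslant2\delta\varepsilon+O(\varepsilon^2)$. Since $\langle b_j-b_i,\eta_i\rangle\leqslant0$, we also have

$$0\leqslant\tau-h(\eta)\leqslant\tau-\langle b_i,\eta\rangle=\theta\langle b_j-b_i,\eta_j\rangle\leqslant\theta\langle b_j-b_i,\eta_j-\eta_i\rangle\leqslant\delta\varepsilon.$$

Take $b'\in\partial h(\eta)$. As $\eta-\eta_i=O(\varepsilon)$ and $H=0$ at $\eta_i$, (10) gives $b'=b_i+o(\varepsilon)$. Comparing $z$ with $(X(b'),Y(\eta))\in\mathcal M$, we obtain

$$d(z)\leqslant3\delta\varepsilon+o(\varepsilon).\tag{12}$$

Combine (11) and (12) with Lemma 4.1, and let $\varepsilon\downarrow0$. This yields $c_1\beta^{-s}\leqslant c_2(3\delta)^s$, which is false for small $\delta$. □

## 6 Homogeneous Functions with the Best Exponents

In [7], differentiable NCP functions are obtained as powers of homogeneous functions that are $C^1$ away from the origin. Our starting functions have larger singular sets, so we smooth them before taking powers. For this we use Lieberman's construction of a regularized distance [13]. Recall that a function is *sublinear* iff it is convex and positively homogeneous of degree one.

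**Lemma 6.1** *Let $f:\mathbb R^N\to\mathbb R$ be sublinear, and let $s>0$. There is a quasiconvex function $\varphi$ of class $\mathcal H^s$, homogeneous of degree $s$, such that*

$$(2/3)^s|f|^s\leqslant|\varphi|\leqslant2^s|f|^s.$$

*Proof* Let $L>0$ be a Lipschitz constant of $f$. Let $\chi$ be a smooth probability density supported in the ball of radius $1/(2L)$ about the origin. The function

$$G(z,t):=\int f(z-tw)\chi(w)\,dw$$

is sublinear in $(z,t)$ and $\tfrac12$-Lipschitz in $t$, and $G(z,0)=f(z)$. So the equation $t=G(z,t)$ has a unique solution $t=\rho(z)$, and $|\rho-f|\leqslant|\rho|/2$. Hence $\tfrac23|f|\leqslant|\rho|\leqslant2|f|$. Moreover, $\rho(z)\leqslant t$ if and only if $G(z,t)\leqslant t$. Therefore $\rho$ is sublinear, and it has a Lipschitz constant $L'>0$.

The function $\varphi:=\operatorname{sign}(\rho)|\rho|^s$ is quasiconvex and homogeneous of degree $s$, and it satisfies the stated bounds. It remains to check its smoothness.

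For $t\neq0$, we have

$$G(z,t)-f(z_0)=|t|^{-N}\int\big(f(w)-f(z_0)\big)\,\chi\Big(\frac{z-w}{t}\Big)\,dw.$$

Differentiating the kernel and then setting $z=z_0$ gives $D^jG=O(|t|^{1-j})$ for $j\geqslant1$, uniformly in $z$. Since $1-\partial_tG\geqslant1/2$, the function $\rho$ is smooth where it is nonzero. Repeated implicit differentiation gives $D^j\rho=O(|\rho|^{1-j})$ there. Consequently,

$$D^j\varphi=O(|\rho|^{s-j})\quad\text{on }\{\rho\neq0\},\qquad j\geqslant0.\tag{13}$$

Write $s=k+\alpha$ as in Definition 2.2. Since $\rho$ is Lipschitz, (13) shows inductively that $\varphi$ is $C^k$, with zero derivatives on $\{\rho=0\}$.

If $|\rho(z)|\leqslant2L'|z-z'|$, then both $D^k\varphi(z)$ and $D^k\varphi(z')$ are $O(|z-z'|^\alpha)$. Otherwise, $|\rho|\geqslant|\rho(z)|/2$ on $[z,z']$, and (13) with $j=k+1$ gives

$$D^k\varphi(z)-D^k\varphi(z')=O\big(|\rho(z)|^{\alpha-1}|z-z'|\big)=O(|z-z'|^\alpha).$$

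Thus $\varphi$ is of class $\mathcal H^s$. □

**Theorem 6.1** *Let $s>0$, and let $K$ be polyhedral or symmetric. There is a quasiconvex complementarity function $\Phi:E\times E\to\mathbb R^2$, of class $\mathcal H^s$ and homogeneous of degree $s$, that has an error bound with exponent*

1. *$1/s$, if $K$ is polyhedral;*
2. *$1/(2s)$, if $K$ is symmetric.*

*Proof* Put $q=1$ in the first case and $q=2$ in the second. It suffices to find a sublinear function $f_2$ that vanishes on $\mathcal M$ and satisfies

$$d(z)^q\leqslant c\,|z|^{q-1}|f_2(z)|\qquad(z\in\mathcal C).\tag{14}$$

Indeed, $f_1:=\operatorname{dist}(\cdot,\mathcal C)$ is sublinear, and the common zero set of $f_1$ and $f_2$ is then $\mathcal M$. Let $\hat z$ be the projection of $z$ onto $\mathcal C$, and let $L$ be a Lipschitz constant of $f_2$. We have

$$|\hat z|\leqslant|z|,\qquad d(z)\leqslant f_1(z)+d(\hat z),\qquad|f_2(\hat z)|\leqslant|f_2(z)|+Lf_1(z).$$

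Hence $d^q=O(f_1+|f_2|)$ on bounded sets. Applying Lemma 6.1 to $f_1$ and $f_2$ gives the two components of $\Phi$.

*Polyhedral cones.* The set $\mathcal M$ is the union of the finitely many faces $\mathcal M_F=F\times(K^*\cap F^\perp)$ of $\mathcal C$, where $F$ runs through the faces of $K$. Choose a linear function $\ell_F$ that is nonnegative on $\mathcal C$ and vanishes there exactly on $\mathcal M_F$. Hoffman's bound [14] gives $\operatorname{dist}(z,\mathcal M_F)\leqslant c\,\ell_F(z)$ on $\mathcal C$. So $f_2:=-\min_F\ell_F$ has the required properties.

*Symmetric cones.* Here $K$ is the cone of squares of a Euclidean Jordan algebra with unit $e$. A change of inner product amounts to a linear change of the variable $y$, so we may assume that $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We use the following standard facts [15]. The quadratic representation $Q_a$ is self-adjoint, is quadratic in $a$, and maps $K$ into $K$. It satisfies $Q_ae=a^2$ and $Q_e=I$. Also, $\langle x,y\rangle\leqslant\operatorname{tr}x\,\operatorname{tr}y$ for $x,y\in K$.

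The idempotents form a compact set, so

$$f_2(x,y):=-\min_{a^2=a}\big\{\langle x,e-a\rangle+\langle y,a\rangle\big\}$$

is sublinear. It is nonpositive on $\mathcal C$. If $(x,y)\in\mathcal M$, let $a$ be the sum of the spectral idempotents of $x$ that belong to positive eigenvalues. Then $\langle x,e-a\rangle=\langle y,a\rangle=0$, so $f_2(x,y)=0$.

For an idempotent $a$, put $a'=e-a$. The parallelogram law gives $I+Q_{a-a'}=2Q_a+2Q_{a'}$. Thus, for $x,y\in K$,

$$\langle x,y\rangle\leqslant2\langle x,Q_ay\rangle+2\langle Q_{a'}x,y\rangle\leqslant2\langle y,a\rangle\operatorname{tr}x+2\langle x,a'\rangle\operatorname{tr}y.$$

Taking a minimizing $a$, we get $\langle x,y\rangle\leqslant2\operatorname{tr}(x+y)\,|f_2(x,y)|$. Together with (1), this proves (14). □

**Corollary 6.1** *Let $s>0$, and consider quasiconvex complementarity functions of class $\mathcal H^s$ for a proper cone $K$. One of them has an error bound with exponent $1/s$ if and only if $K$ is polyhedral. If $K$ is symmetric and nonpolyhedral, then the largest attainable exponent is $1/(2s)$.*

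*Proof* The first assertion follows from Corollary 3.2 and Theorems 5.1 and 6.1. Symmetric cones are semialgebraic, so the second follows from Corollary 4.1 and Theorem 6.1. □

**Remark 6.1** Without quasiconvexity, the largest exponent in the class $\mathcal H^s$ is $1/s$ for every proper cone. It is attained by the $s$th power of Stein's regularized distance to $\mathcal M$ [16, Chap. VI], which is comparable to $d^s$ and satisfies (13) with $d$ in place of $\rho$. It cannot be exceeded: for $x\in\operatorname{int}K$, the map $t\mapsto\Phi(tx,0)$ vanishes for $t\geqslant0$, and is therefore $O(|t|^s)$ as $t\uparrow0$. So the loss in Corollary 6.1 is due to quasiconvexity.

**Example 6.1** Take $s=2$. The NCP function $\varphi_{FB}|\varphi_{FB}|$ is quasiconvex, has a Lipschitz gradient, and has an error bound with exponent $1/2$ by [5]. For semidefinite matrices of order at least two, the best exponent of a quasiconvex complementarity function with a locally Lipschitz derivative is $1/4$.

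## 7 Conclusions

Componentwise quasiconvexity is compatible with differentiability of a complementarity function, but it forces the derivatives to vanish on the whole complementarity set. For Hölder smoothness $s$, the error bound exponent $1/s$ can be attained exactly on polyhedral cones. On nonpolyhedral semialgebraic cones the exponent is at most $1/(2s)$, and this is sharp for those that are symmetric. We have not determined the best exponent for nonpolyhedral cones that are not symmetric, nor whether exponents strictly between $1/(2s)$ and $1/s$ can occur for nonpolyhedral cones without curved pairs.
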